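# Subspace Decomposition for Matrices of Low Rank in Polynomial Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial matrix completion recovers a high-rank matrix by minimizing its rank after a polynomial feature map. Data drawn from a few low-dimensional subspaces are known to have low rank in feature space. This paper proves a converse. If the feature matrix of order $q$ has rank $R$, then at any fixed accuracy the columns lie near subspaces whose dimensions satisfy $\sum_i r_i^q=\tilde O(R^{\gamma_q})$, where $\gamma_q\le 2+\frac12\log_2q$. The elementary bound is $R^q$. No smoothness, genericity or incoherence is assumed, and the subspaces can be computed from the kernel matrix in polynomial time. When dimension is measured by the nuclear norm, the exponent is optimal up to an additive constant for complex data and up to a constant factor for real data. We also treat matrices that are only approximately low-rank in feature space, and give a sharper bound for matrices of high stable rank.

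## 1 Introduction

Polynomial matrix completion (PMC) fills in a matrix $X\in\mathbb R^{m\times n}$, observed on a set $\Omega$ of entries, by solving

$$
\mathop{\text{minimize}}_{\hat X}\ \operatorname{rank}(\phi(\hat X)),\quad\text{subject to }\ \mathcal P_\Omega(\hat X)=\mathcal P_\Omega(X),\tag{1}
$$

where $\phi$ applies a polynomial feature map of order $q$ to each column. Fan, Zhang, and Udell (2020) motivate (1) by three kinds of data: several subspaces, one nonlinear manifold, and several nonlinear manifolds. They bound the feature rank under these models. The first kind is the simplest. If the columns lie in subspaces of dimensions $r_1,\dots,r_N$ and $\phi(x)=x^{\otimes q}$, then

$$
\operatorname{rank}(\phi(X))\le\sum_{i=1}^N\binom{r_i+q-1}{q}\le\sum_{i=1}^Nr_i^q.\tag{2}
$$

We call the last sum the *cost* of the subspaces. It exceeds the middle sum by a factor of at most $q!$.

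These bounds go from a model to the rank. Problem (1), however, searches over all matrices of low feature rank, whether or not a model produced them. This suggests the opposite question.

> Is every matrix of low feature rank close to a union of subspaces of low cost?

In other words, how much more can the nonlinear models express, at a given accuracy, than the multiple-subspace model?

**Related work** Feature rank bounds for subspaces, varieties and polynomial maps appear in (Ongie et al. 2017; Fan, Zhang, and Udell 2020; Ongie et al. 2021). We know of two general bounds in the converse direction. First, feature rank $R$ implies $\operatorname{rank}(X)\le R$, so one subspace of cost $R^q$ suffices. Second, Diakonikolas and Kane (2020) cover such data by $(2qR/\delta)^{O(q^2R^{1/q})}$ balls of radius $\delta$, and hence approximate them by that many lines. Theirs is the closest earlier result. Their proof fixes some coordinates and shows that the exceptional values lie near a subspace, and our Lemma 1 uses a related dichotomy for tensor factors.

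Barak, Kothari, and Steurer (2017) use reweighting to find a nearly rank-one submatrix of a rank-$m$ matrix, on an $\exp(-\tilde O(\sqrt m))$ fraction of the indices. Piecewise linear approximations of manifolds (Allard, Chen, and Maggioni 2012) depend on smoothness. Exact inverse theorems for products of function spaces (Bachoc, Couvreur, and Zémor 2018) concern feature rank very close to twice the rank. Covering product vectors by neighborhoods of subspaces has been studied in quantum data compression (Hayden, Jozsa, and Winter 2002; Bennett et al. 2005), and our lower bounds use the same vectors.

**Contributions** We give 1) a converse to (2) that lowers the exponent from $q$ to $\frac12\log_2q+O(1)$; 2) lower bounds, attained by polynomial data, that match this exponent in the nuclear norm formulation and come within a factor $O(\log\log q)$ of it at fixed accuracy; 3) a comparison of the two notions of approximately low rank used in PMC; and 4) a kernel algorithm that finds the subspaces. For $q=2$, we also bound the dimensions by a function of the ratio of feature rank to stable rank alone.

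**Notation**

| Symbol | Meaning |
|---|---|
| $Y^*$ | conjugate transpose of $Y$ |
| $\Vert Y\Vert$, $\Vert Y\Vert_F$, $\Vert Y\Vert_*$ | spectral, Frobenius and nuclear norms |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\operatorname{Tr}_2$ | partial trace, $\operatorname{Tr}_2(A\otimes B)=\operatorname{Tr}(B)A$ |
| $\mathbb E_J$, $\Pr_J$ | average and proportion over $j\in J$ |
| $\odot$ | entrywise product |

## 2 Multiple-Subspace Structure of PMC

Throughout, $q\ge2$, the field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\phi(x)=x^{\otimes q}$. We normalize the columns to unit length. The kernel $(x^Ty+b)^q$ with $b>0$ is covered by first replacing $x$ with $(\sqrt b,x)/\sqrt{b+\Vert x\Vert^2}$, which preserves its feature rank.

**Assumption 1.** *The matrix $X\in\mathbb F^{m\times n}$ has unit columns $x_j$, and every $\phi(x_j)$ is within distance $\varepsilon$ of a subspace $U$ of dimension at most $R$.*

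**Definition 1.** *With $h=\lfloor\log_2q\rfloor$, let*

$$
\gamma_q=\frac q{2^h}+\frac12\sum_{i=0}^{h-1}\frac{q/2^i}{\lfloor q/2^i\rfloor},\qquad M=(2R)^{\gamma_q},\qquad\Lambda=2M\ln(2^{q+1}M).
$$

If $q$ is a power of two, then $\gamma_q=1+\frac12\log_2q$. In general the $i$-th summand is at most $1+2^{i-h}$, and $s-\frac12\log_2s\le\frac32$ for $s=q/2^h\in[1,2)$. Hence $\gamma_q\le2+\frac12\log_2q$.

Our main result is the following. Proofs are collected after the references.

**Theorem 1.** *Let $0<\delta<1$, and suppose $X$ satisfies Assumption 1 with*

$$
\varepsilon^2\le\frac{(\delta^2/8)^q}{2M}.\tag{3}
$$

*Then there are subspaces $W_1,\dots,W_N$ such that every column is within distance $\delta$ of one of them, and their dimensions obey*

$$
r_i\le\frac{2(2M)^{1/q}}{\delta^2},\qquad\sum_{i=1}^Nr_i^q\le\Big(\frac2{\delta^2}\Big)^q\Lambda\,(1+\ln n).
$$

*If a fraction $\beta\in(0,1)$ of the columns may be left out, $\ln n$ can be replaced by $\ln(1/\beta)$.*

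The bounds do not involve $m$. The bound on the cost also bounds $N$.

**Example 1.** For $q=2,3,4,16$ and fixed $\delta$, the cost is at most $R^{3/2},R^2,R^2,R^3$ up to constants and logarithms. A single subspace gives $R^2,R^3,R^4,R^{16}$.

**Example 2.** Some error $\delta>0$ must be allowed. Take $n\ge m^q$ distinct normalized points on the curve $(1,s,\dots,s^{m-1})$, so that $R=q(m-1)+1$. A subspace of dimension $r<m$ contains at most $r$ of them. Every exact cover therefore costs at least $m^q\ge(R/q)^q$.

**Remark 1.** The sampling heuristic of Fan, Zhang, and Udell (2020) is governed by a number $\tilde r$ of order $R^{1/q}$, for fixed $q$. Theorem 1 relates it to the geometry of the data: the columns are approximated by polynomially many subspaces of dimension $O(\tilde r^{\gamma_q}/\delta^2)$.

In the exact case the result can be stated without an accuracy parameter.

**Assumption 2.** *Assumption 1 holds with $\varepsilon=0$, that is, $\operatorname{rank}(\phi(X))\le R$.*

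**Definition 2.** *The nuclear rank of a nonzero matrix $Y$ is $\varrho(Y)=\Vert Y\Vert_*^2/\Vert Y\Vert_F^2$. It lies between $1$ and $\operatorname{rank}(Y)$.*

**Theorem 2.** *Suppose $X$ satisfies Assumption 2. Then its columns can be partitioned into blocks $X_1,\dots,X_N$ with $\varrho(X_i)^q\le2M$ and*

$$
\sum_{i=1}^N\varrho(X_i)^q\le\Lambda\,(1+\ln n).
$$

One might hope for an exponent independent of $q$. The polynomial model of PMC already rules this out. Consider columns

$$
x=u_1\otimes\cdots\otimes u_\alpha,\qquad u_i\in\mathbb F^D,\quad\Vert u_i\Vert=1.\tag{4}
$$

These are values of a polynomial map of order $\alpha$ in $\alpha D$ latent variables. Each $u_i^{\otimes q}$ is a symmetric tensor, so Assumption 2 holds with $m=D^\alpha$ and $R=\binom{D+q-1}{q}^\alpha$. For suitable $D$, no decomposition improves much on the whole space, which costs $m^q$.

**Theorem 3.** *For every $q\ge2$ and $\alpha\ge1$, and in each case below, there is a matrix with $n\le m^{O(q)}$ columns of the form (4) that has the stated property.*

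*(a) Let $D=q$ if $\mathbb F=\mathbb C$ and $D=2q$ if $\mathbb F=\mathbb R$. Every partition of the columns satisfies $\sum_i\varrho(X_i)^q\ge\frac12m^q$.*

*(b) Let $\mathbb F=\mathbb R$ and let $D\ge2$ be the least integer with $3D\ge8q(1+\ln D)$. Every family of subspaces that approximates all columns within $\frac12$ has cost at least $\frac12(m/3)^q$.*

**Corollary 1.** *Let $\gamma_q^*$ be the infimum of the exponents $\gamma$ for which Assumption 2 always yields a partition with $\sum_i\varrho(X_i)^q\le C_{q,\gamma}R^\gamma(1+\ln n)$. Then*

$$
\begin{aligned}
\tfrac12\log_2q&\le\gamma_q^*\le\tfrac12\log_2q+2&&\text{over }\mathbb C,\\
0.36\log_2q&\le\gamma_q^*\le\tfrac12\log_2q+2&&\text{over }\mathbb R.
\end{aligned}
$$

*The corresponding exponent for the cost of real subspaces at accuracy $\delta=\frac12$ is at least $(1-o(1))\ln q/\ln\ln q$.*

## 3 Consequences for Relaxations of PMC

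### 3.1 Truncated Schatten Norm

The method PMC-S of Fan, Zhang, and Udell (2020) replaces the rank in (1) by $\mathcal R_2=\sum_{i>R}\sigma_i^p(\phi(X))$, where $0<p\le1$ and the $\sigma_i$ are singular values. Its output need not have low feature rank exactly. A small objective value still certifies subspace structure.

**Corollary 2.** *Let $0<\beta,\delta<1$. Suppose $X$ has unit columns and $\mathcal R_2^{2/p}\le\beta n(\delta^2/8)^q/(2M)$. Then all but $2\beta n$ columns are within $\delta$ of subspaces of cost at most $(2/\delta^2)^q\Lambda(1+\ln(1/\beta))$.*

**Remark 2.** On real unit vectors, the feature map of the Gaussian kernel of width $\sigma$ contains the block $c\,x^{\otimes q}$, where $c^2=e^{-1/\sigma^2}/(\sigma^{2q}q!)$. If the Gaussian features are within $\varepsilon'$ of an $R$-dimensional space, then Assumption 1 holds with $\varepsilon=\varepsilon'/c$.

### 3.2 Two Notions of Approximately Low Rank

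For analytic data, Fan, Zhang, and Udell (2020) prove two kinds of statement. Their Theorem 1 places $\phi(X)$ near a low-rank matrix. Their Lemmas 1 and 2 place $X$ near a matrix of low feature rank. The second kind implies the first, because $\phi$ is Lipschitz on bounded sets.

Our Theorem 1 gives the reverse implication with a polynomial loss. Project each column onto its subspace. By (2), the resulting matrix has feature rank at most the cost. The next result shows that, at a fixed tolerance, the two notions do differ by a power.

**Theorem 4.** *Let $q=2$ and $\varepsilon>0$. There are real matrices $X$ satisfying Assumption 1, with $R$ arbitrarily large, such that $\max_j\Vert\hat x_j-x_j\Vert\le\frac18$ implies $\operatorname{rank}(\phi(\hat X))\ge c_\varepsilon R^{4/3}$, where $c_\varepsilon>0$.*

Theorem 4 holds $\varepsilon$ fixed, whereas (3) makes it polynomially small in $R$. The exponents $4/3$ and $3/2$ therefore concern different regimes.

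## 4 Computing the Decomposition

We enclose tensor powers of the columns in ellipsoids, and repeatedly halve the order of the tensors. Fix $0<\theta\le1$ and a nonempty set $J$ of column indices.

**Definition 3.** *For positive definite $B$ and $v\ne0$, let $w_B(v)=1/(v^*B^{-1}v)$. This is the largest $w$ such that $w\,vv^*\preceq B$. A certificate of order $l$ is a matrix $B=A+\theta^lI$ on $(\mathbb F^m)^{\otimes l}$ with $A\succeq0$ and $\operatorname{Tr}A\le1$. Its score is*

$$
F(B)=\mathbb E_J\ w_B(x_j^{\otimes l})^{q/l}.
$$

Given a certificate $B=A+\theta^{2l}I$ of order $2l$, we can trace out half of the factors, or contract half of them against a whitened column. With $v_i=x_i^{\otimes l}$, these operations give

$$
B_0=\operatorname{Tr}_2A+\theta^lI,\qquad B_i=(y_i\otimes I)^*A\,(y_i\otimes I)+\theta^lI\quad(i\in J),\tag{5}
$$

where $y_i=w_{B_0}(v_i)^{1/2}B_0^{-1}v_i$. The key fact is that the two operations cannot both lose much.

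**Lemma 1.** *Suppose Assumption 1 holds with $\varepsilon^2\le(\theta/4)^q$, and let $2l\le q$. Put $\kappa=q/l$ and $k=\lfloor\kappa\rfloor$. Then the matrices (5) are certificates of order $l$, and*

$$
F(B_0)\cdot\max_{i\in J}F(B_i)\ge(2R)^{-\kappa/k}F(B)^2.
$$

Each halving thus loses a factor of about $\sqrt R$, and there are about $\log_2q$ halvings.

**Algorithm 1** Decomposition by repeated halving

**Input:** $X$, $\theta$, and the orthogonal projector $\Pi$ onto $U$.

1. Set $J=\{1,\dots,n\}$.
2. Trace out the last $q-2^h$ factors of $\Pi/R$ to obtain $A$. Set $B=A+\theta^{2^h}I$.
3. For $l=2^{h-1},\dots,2,1$, replace $B$ by a matrix of highest score in (5).
4. Choose $s\ge1/(2M)$ to maximize $s|G|$, where $G=\{j\in J:w_B(x_j)^q\ge s\}$.
5. Record $G$, $B$ and $t=s^{-1/q}$. Remove $G$ from $J$.
6. If $J$ is nonempty, return to step 2.

**Output:** the recorded triples $(G,B,t)$.

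**Lemma 2.** *Suppose Assumption 1 holds with $\varepsilon^2\le(\theta/4)^q$. Then Algorithm 1 terminates. Each triple satisfies $t^q\le2M$ and $x_j^*B^{-1}x_j\le t$ for $j\in G$. The sum of $t^q$ over all triples is at most $\Lambda(1+\ln n)$. If we stop once $|J|\le\beta n$, it is at most $\Lambda(1+\ln(1/\beta))$.*

**Remark 3.** The tensors need not be formed. Let $\Phi_l=[x_1^{\otimes l},\dots,x_n^{\otimes l}]$ and $\mathcal K_l=\Phi_l^*\Phi_l$. Projecting $U$ into the range of $\phi(X)$ preserves Assumption 1, and then every $A$ has the form $\Phi_lC\Phi_l^*$. Tracing out $l$ factors sends $C$ to $C\odot\mathcal K_l^T$. A contraction rescales the rows and columns of $C$. The weights and the rescaling factors are read from

$$
\Phi_l^*B^{-1}\Phi_l=\mathcal K_l(C\mathcal K_l+\theta^lI)^{-1}.
$$

Given the Gram matrix and $U$ in this form, the algorithm takes $O(n^5\log q)$ arithmetic operations.

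## 5 Refinement for High-Rank Matrices

The feature map is most useful when it increases the rank only slightly. Let $m_0=\Vert X\Vert_F^2/\Vert X\Vert^2$ be the stable rank, and note that $m_0\le\operatorname{rank}(X)\le R$. For $q=2$, the ratio $R/m_0$ alone controls the dimensions of the subspaces, however large the rank is.

**Theorem 5.** *Suppose $X$ satisfies Assumption 2 with $q=2$. Let $0<\beta<1$ and $K=R/(\beta m_0)$. Then all but $\beta n$ columns can be partitioned into at most*

$$
N_0=8R\ln(8K)\,(1+\ln(1/\beta))
$$

*blocks with $\varrho(X_i)\le16K^2$ and $\sum_i\varrho(X_i)^2\le4K^2N_0$. For every $\delta>0$, the columns of each block are within $\delta$ of a subspace of dimension at most $16K^2/\delta^2$.*

**Example 3.** For a polynomial map of order $\alpha$ in $d$ variables, we may take $R=\binom{d+2\alpha}{d}\le2^d\binom{d+\alpha}{d}$. Suppose the normalized matrix has rank $\binom{d+\alpha}{d}$ and its nonzero singular values have bounded ratio. Then $K=O(2^d/\beta)$, so the dimensions stay bounded as $\alpha$ and $m$ grow.

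## 6 Conclusion

We showed that low rank in polynomial feature space forces approximate multiple-subspace structure, at a cost whose exponent is logarithmic in the order of the feature map. For the nuclear rank over $\mathbb C$, the best exponent is $\frac12\log_2q+O(1)$. Three points remain open: the leading constant over $\mathbb R$, the factor $\log\log q$ at fixed accuracy, and whether Theorem 1 holds with a tolerance $\varepsilon$ independent of $R$.

## Supplementary Material

### A Proof of Lemma 1

We use the bound of Welch (1974) in the following form. Let $\psi_j$ be unit vectors within distance $\zeta\le1$ of a space of dimension at most $R$, and let $\nu$ be a probability vector. Then

$$
\sum_{i,j}\nu_i\nu_j|\psi_i^*\psi_j|^2\ge\frac{(1-\zeta^2)^2}{R}.\tag{6}
$$

Indeed, the left side is $\Vert C\Vert_F^2$ for $C=\sum_j\nu_j\psi_j\psi_j^*$. The projector $P$ onto the space satisfies $1-\zeta^2\le\operatorname{Tr}(PC)\le\sqrt R\,\Vert C\Vert_F$.

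**The candidates are certificates.** This is clear for $B_0$. Since $y_i^*B_0y_i=1$, we have

$$
y_i^*(\operatorname{Tr}_2A)y_i\le1,\qquad\theta^l\Vert y_i\Vert^2\le1.
$$

The first quantity is the trace of $(y_i\otimes I)^*A(y_i\otimes I)$, so $B_i$ is a certificate. The second inequality gives

$$
(y_i\otimes I)^*B\,(y_i\otimes I)\preceq B_i.\tag{7}
$$

**Weights after contraction.** Put

$$
a_j=w_B(v_j\otimes v_j),\qquad b_j=w_{B_0}(v_j),\qquad z_j=b_j^{1/2}B_0^{-1/2}v_j.
$$

The $z_j$ are unit vectors, and $y_i^*v_j=b_j^{-1/2}z_i^*z_j$. Conjugating $a_j(v_j\otimes v_j)(v_j\otimes v_j)^*\preceq B$ by $y_i\otimes I$ and using (7) gives

$$
w_{B_i}(v_j)\ge\frac{a_j}{b_j}|z_i^*z_j|^2.
$$

Let $c_j=(a_j/b_j)^\kappa$, and let $\nu$ be the probability vector on $J$ proportional to $c$. Averaging over $i$ with respect to $\nu$ yields

$$
\max_{i\in J}F(B_i)\ge(\mathbb E_Jc_j)\sum_{i,j}\nu_i\nu_j|z_i^*z_j|^{2\kappa}.\tag{8}
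$$

**Whitening preserves low feature rank.** Define unit vectors

$$
\psi_j=z_j^{\otimes k}\otimes x_j^{\otimes(q-kl)}=b_j^{k/2}\,T\phi(x_j),\qquad T=(B_0^{-1/2})^{\otimes k}\otimes I.
$$

We have $b_j\le\Vert B_0\Vert\le2$ and $\Vert T\Vert^2\le\theta^{-kl}\le\theta^{-q}$. Therefore

$$
\operatorname{dist}(\psi_j,TU)^2\le2^q\theta^{-q}\varepsilon^2\le2^{-q}\le\tfrac14.
$$

Also $|\psi_i^*\psi_j|\le|z_i^*z_j|^k$. By (6),

$$
\sum_{i,j}\nu_i\nu_j|z_i^*z_j|^{2k}\ge\frac9{16R}\ge\frac1{2R}.
$$

Since $\kappa\ge k$, Jensen's inequality shows that the sum in (8) is at least $(2R)^{-\kappa/k}$. Finally, Cauchy–Schwarz gives

$$
F(B)^2=\big(\mathbb E_Ja_j^{\kappa/2}\big)^2\le(\mathbb E_Jb_j^\kappa)(\mathbb E_Jc_j)=F(B_0)\,\mathbb E_Jc_j.
$$

Together with (8), this proves the lemma. ∎

### B Proof of Lemma 2

Consider one pass of the algorithm, and let $L=2^h$. Write $\phi(x_j)=\Pi\phi(x_j)+e_j$, where $\Vert e_j\Vert\le\varepsilon$. Then $\phi(x_j)\phi(x_j)^*\preceq2\Pi+2e_je_j^*$. Tracing out $q-L$ factors gives

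$$
x_j^{\otimes L}(x_j^{\otimes L})^*\preceq2RA+2\varepsilon^2I\preceq2R\,(A+\theta^LI).
$$

The certificate in step 2 thus has score at least $(2R)^{-q/L}$. By Lemma 1, each halving multiplies the score by at least $(2R)^{-\kappa/(2k)}$. By Definition 1, the score after step 3 is at least $1/M$.

Put $Y_j=w_B(x_j)^q\le2^q$. Then

$$
\frac1M\le\mathbb E_JY_j\le\frac1{2M}+\int_{1/(2M)}^{2^q}\Pr\nolimits_J(Y_j\ge s)\,ds.
$$

The integral is at most $\ln(2^{q+1}M)$ times the maximum of $s\Pr_J(Y_j\ge s)$ on its range. Step 4 therefore gives $s|G|/|J|\ge1/\Lambda$. So $G$ is nonempty, and

$$
t^q\le2M,\qquad t^q\le\Lambda\,|G|/|J|.
$$

The inequality $x_j^*B^{-1}x_j\le t$ on $G$ is the definition of $G$.

Let $J_1,\dots,J_N$ be the sets at the start of the successive passes. For $i<N$ we have $|G_i|/|J_i|\le\ln(|J_i|/|J_{i+1}|)$, and the last ratio is at most $1$. Hence

$$
\sum_{i=1}^N\frac{|G_i|}{|J_i|}\le1+\ln\frac n{|J_N|}.\tag{9}
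$$

Use $|J_N|\ge1$, or $|J_N|>\beta n$ if we stop early. ∎

### C Proofs of Theorem 1, Theorem 2 and Corollary 2

**Theorem 1.** Set $\theta=\delta^2/(2(2M)^{1/q})$. Then (3) reads $\varepsilon^2\le(\theta/4)^q$, so Lemma 2 applies. For a triple $(G,A+\theta I,t)$, let $W$ be spanned by the eigenvectors of $A$ with eigenvalue greater than $\delta^2/(2t)$. Since $\operatorname{Tr}A\le1$, we have $\dim W\le2t/\delta^2$.

On $W^\perp$, the eigenvalues of $B$ are at most $\delta^2/(2t)+\theta\le\delta^2/t$. For $j\in G$ it follows that

$$
\operatorname{dist}(x_j,W)^2\le\frac{\delta^2}t\,x_j^*B^{-1}x_j\le\delta^2.
$$

The bounds on $t$ in Lemma 2 give the claims. ∎

**Theorem 2.** Now Lemma 2 applies for every $\theta\in(0,1]$. If $Y$ consists of the columns in $G$, then

$$
\Vert Y\Vert_*^2\le\Vert B^{1/2}\Vert_F^2\,\Vert B^{-1/2}Y\Vert_F^2\le(1+m\theta)\,t\,|G|.
$$

So $\varrho(Y)\le(1+m\theta)t$. There are finitely many partitions, so one of them occurs along a sequence $\theta\to0$. That partition satisfies both bounds. ∎

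**Corollary 2.** Let $U$ be spanned by the top $R$ left singular vectors of $\phi(X)$. Then

$$
\sum_j\operatorname{dist}(\phi(x_j),U)^2=\sum_{i>R}\sigma_i^2\le\mathcal R_2^{2/p}.
$$

At most $\beta n$ columns exceed the tolerance in (3). Apply Theorem 1 to the others, leaving out a fraction $\beta$. ∎

### D Proofs of Theorem 3 and Corollary 1

Let $\mu$ be the law of independent uniform unit vectors $u_1,\dots,u_\alpha$, and let $x$ be given by (4). Put $\omega=D$ over $\mathbb C$ and $\omega=D/2$ over $\mathbb R$.

For positive definite $A$ on $\mathbb F^D$, integrating $e^{-g^*A^{-1}g}$ in polar coordinates gives

$$
\mathbb E_u\,w_A(u)^\omega=(\det A)^{\omega/D}.\tag{10}
$$

This is the normalization of the angular Gaussian density (Tyler 1987).

**Lemma 3.** *Every positive definite $A$ on $(\mathbb F^D)^{\otimes\alpha}$ satisfies $\mathbb E_\mu w_A(x)^\omega\le(\operatorname{Tr}A/D^\alpha)^\omega$.*

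*Proof.* For $\alpha=1$, apply the arithmetic–geometric mean inequality to (10).

For $\alpha>1$, write $x=u\otimes x'$. Let $T=u\otimes I$ and $A_u=(T^*A^{-1}T)^{-1}$, so that $w_A(x)=w_{A_u}(x')$. The matrix $A^{-1/2}TA_uT^*A^{-1/2}$ is an orthogonal projector. Hence $uu^*\otimes A_u=TA_uT^*\preceq A$. Taking the partial trace gives $\operatorname{Tr}A_u\le w_{\operatorname{Tr}_2A}(u)$. The induction hypothesis and the case $\alpha=1$ now give

$$
\mathbb E_\mu w_A(x)^\omega\le D^{-(\alpha-1)\omega}\,\mathbb E_u\,w_{\operatorname{Tr}_2A}(u)^\omega\le(\operatorname{Tr}A/D^\alpha)^\omega.\qquad∎
$$

Let $S(\rho)=-\operatorname{Tr}(\rho\ln\rho)$, and let $\mathrm{KL}$ denote relative entropy. We use the theorem that $\rho\mapsto S(\rho)-S(\operatorname{Tr}_2\rho)$ is concave on positive semidefinite matrices of trace one (Lieb and Ruskai 1973). The reduction to one factor below follows the usual pattern of converse proofs in quantum compression (Hayden, Jozsa, and Winter 2002).

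**Lemma 4.** *Let $\mathbb F=\mathbb R$, let $\nu$ have bounded density with respect to $\mu$, and put $\rho=\mathbb E_\nu xx^T$. Then*

$$
\alpha\ln D-S(\rho)\le\frac{2(1+\ln D)}D\,\mathrm{KL}(\nu\Vert\mu).
$$

*Proof.* Let $\alpha=1$. The matrix $A=D\rho$ is positive definite, and its eigenvalues $s_i$ sum to $D$. By (10), $f=(\det A)^{-1/2}w_A^{D/2}$ is a probability density with respect to $\mu$. Since $\mathbb E_\nu u^TA^{-1}u=1$, Jensen's inequality gives

$$
\mathrm{KL}(\nu\Vert\mu)\ge\mathbb E_\nu\ln f\ge-\frac12\sum_i\ln s_i=\frac12\sum_i(s_i-1-\ln s_i).
$$

On the other hand, $\ln D-S(\rho)=\frac1D\sum_i(s_i\ln s_i-s_i+1)$. The functions $s\ln s-s+1$ and $s-1-\ln s$ both vanish at $1$. The ratio of their derivatives is $s\ln s/(s-1)$, which is at most $1+\ln D$ on $(0,D]$. By Cauchy's mean value theorem, the first function is at most $1+\ln D$ times the second. This proves the case $\alpha=1$.

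For $\alpha>1$, write $\rho=\mathbb E_\nu[u_1u_1^T\otimes\rho_{u_1}]$, where $\rho_{u_1}$ is the conditional second moment of $u_2\otimes\cdots\otimes u_\alpha$. Concavity gives

$$
S(\rho)\ge S(\mathbb E_\nu u_1u_1^T)+\mathbb E_\nu S(\rho_{u_1}).
$$

Apply the case $\alpha=1$ to the marginal law and the induction hypothesis to the conditional laws. The chain rule for relative entropy completes the proof. ∎

**Choice of columns.** For a class of sets of VC dimension $v$ and any probability measure, some sample of size $O(v\zeta^{-2}\log(v/\zeta))$ approximates the measure of every set in the class to within $\zeta$ (Vapnik and Chervonenkis 1971). The sets $\{x:x^*Hx\le c\}$, with $H$ Hermitian, are halfspaces in the entries of $xx^*$. So they have $v\le m^2+1$. Take as columns such a sample from $\mu$ with $\zeta=m^{-q}$. Then $n\le m^{O(q)}$.

**Theorem 3(a).** Here $\omega=q$. If $A$ is positive definite with trace one, then $w_A\le1$ on unit vectors, and the superlevel sets of $w_A$ belong to the class above. Integrating over the levels and using Lemma 3 gives

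$$
\frac1n\sum_jw_A(x_j)^q\le2m^{-q}.\tag{11}
$$

Let $X_i$ be a block with $n_i$ columns, and put $\rho=X_iX_i^*/n_i$. Let $A$ be $\rho^{1/2}+\tau I$ scaled to trace one. As $\tau\to0$, the average of $x_j^*A^{-1}x_j$ over the block tends to $(\operatorname{Tr}\rho^{1/2})^2=\varrho(X_i)$. Jensen's inequality and (11) give

$$
\frac{n_i}n\,\varrho(X_i)^{-q}\le2m^{-q}.
$$

Thus $\varrho(X_i)^q\ge m^qn_i/(2n)$, and we sum over $i$. ∎

**Theorem 3(b).** Let $W$ have dimension $r\ge1$ and projector $P$. Let $\pi$ be the $\mu$-probability that $\operatorname{dist}(x,W)\le\frac12$. We claim that $\pi\le(3r/m)^q$.

We may assume $\pi>0$. Let $\nu$ be $\mu$ conditioned on this event. Then $\mathrm{KL}(\nu\Vert\mu)=\ln(1/\pi)$, and $\rho=\mathbb E_\nu xx^T$ has $\operatorname{Tr}(P\rho)\ge\frac34$. The matrix $A=P/(2r)+(I-P)/(2m)$ has trace at most one, so Klein's inequality gives $S(\rho)\le-\operatorname{Tr}(\rho\ln A)$. Consequently

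$$
\ln m-S(\rho)\ge\frac34\ln\frac mr-\ln2\ge\frac34\ln\frac m{3r}.
$$

By Lemma 4 and the choice of $D$, the left side is at most $\frac3{4q}\ln(1/\pi)$. This proves the claim.

The fraction of columns within $\frac12$ of $W$ is therefore at most $(3r/m)^q+m^{-q}\le2(3r/m)^q$. If the subspaces approximate all columns, these fractions sum to at least one, which gives the bound. ∎

**Corollary 1.** The upper bounds follow from Theorem 2. For the lower bounds, fix $q$ and let $\alpha\to\infty$. Then $\ln n=O_q(\ln R)$, so Theorem 3 bounds the exponent below by

$$
\frac{\ln m^q}{\ln R}=\frac{q\ln D}{\ln\binom{D+q-1}q}.
$$

For $D=q$, the binomial coefficient is at most $4^q$, which gives $\frac12\log_2q$. For $D=2q$ it is at most $(27/4)^q$, which gives $\ln(2q)/\ln(27/4)>0.36\log_2q$. In case (b), $D=\Theta(q\ln q)$, and the logarithm of the coefficient is at most $q\ln(e(D+q)/q)=q(\ln\ln q+O(1))$. ∎

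### E Proof of Theorem 4

Choose an integer $L\ge\max\{2,1/(2\varepsilon^2)\}$, and let $Q=\{0,1\}^L$. A *half* of $Q$ is a subset obtained by fixing one coordinate. The $2L$ halves form $L$ complementary pairs.

For an integer $g\ge2$, index the columns by the $n=g^{|Q|}$ maps $z:Q\to\{1,\dots,g\}$, and put

$$
x_z=(2L)^{-1/2}\bigoplus_{H}e_{z|H}.
$$

Here $H$ runs over the halves, and $e_{z|H}$ is the standard basis vector indexed by the restriction of $z$ to $H$.

The $(H,H')$ block of $\phi(x_z)$ depends only on the restriction of $z$ to $H\cup H'$. Unless the two halves are complementary, $|H\cup H'|\le\frac34|Q|$, so the block takes at most $n^{3/4}$ values. The $2L$ complementary blocks have total squared norm $1/(2L)\le\varepsilon^2$. Assumption 1 therefore holds with $R=4L^2n^{3/4}$.

Write the $H$ block of $\sqrt{2L}\,\hat x_z$ as $e_{z|H}+d_{z,H}$. Then $\sum_H\Vert d_{z,H}\Vert^2\le L/32$. For some complementary pair $(H,H')$, the average over $z$ of $\Vert d_{z,H}\Vert^2+\Vert d_{z,H'}\Vert^2$ is at most $1/32$. So this quantity is at most $1/16$ for at least $n/2$ columns.

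For those columns, the $(H,H')$ block of $2L\,\phi(\hat x_z)$ is within $\sqrt{1/8}+1/32<1/2$ of $e_{z|H}\otimes e_{z|H'}$. The latter vectors are orthonormal, because $H\cup H'=Q$. The projector onto the span of these blocks thus has trace at least $\frac34\cdot\frac n2$. Hence

$$
\operatorname{rank}(\phi(\hat X))\ge\frac{3n}8=\frac38\Big(\frac R{4L^2}\Big)^{4/3}.
$$

Letting $g\to\infty$ completes the proof. ∎

### F Proof of Theorem 5

Let $J$ be a set of more than $\beta n$ column indices. Put $\rho_1=\mathbb E_Jx_jx_j^*$ and $\rho_2=\mathbb E_J\phi(x_j)\phi(x_j)^*$. Then $\Vert\rho_1\Vert\le1/(\beta m_0)=K/R$.

With $\rho_2^+$ the pseudoinverse, the numbers $\phi(x_j)^*\rho_2^+\phi(x_j)$ have average at most $R$ over $J$. Hence there is $H\subseteq J$ with $|H|\ge|J|/2$ such that

$$
\phi(x_j)\phi(x_j)^*\preceq2R\rho_2\qquad(j\in H).\tag{12}
$$

By (6) with $\zeta=0$, there is $i\in H$ for which $\xi_j=|x_i^*x_j|^2$ satisfies $\mathbb E_H\xi_j^2\ge1/R$. We also have $\mathbb E_H\xi_j\le2K/R$. In the identity

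$$
\mathbb E_H\xi_j^2=\int_0^12\eta\Pr\nolimits_H(\xi_j\ge\eta)\,d\eta,
$$

the range $\eta<1/(8K)$ contributes at most $\mathbb E_H\xi_j/(4K)\le1/(2R)$. So some $\eta\in[1/(8K),1]$ satisfies $\eta^2\Pr_H(\xi_j\ge\eta)\ge1/(4R\ln(8K))$. For $G=\{j\in H:\xi_j\ge\eta\}$, this gives

$$
1\le\eta^{-2}\le8R\ln(8K)\,|G|/|J|.\tag{13}
$$

Conjugating (12) by $x_i\otimes I$ shows that $x_jx_j^*\preceq C$ for $j\in G$, where

$$
C=\frac{2R}\eta(x_i\otimes I)^*\rho_2(x_i\otimes I),\qquad\operatorname{Tr}C=\frac{2R}\eta\,x_i^*\rho_1x_i\le\frac{2K}\eta\le16K^2.
$$

Each such column is the image under $C^{1/2}$ of a vector of norm at most one. The block therefore has nuclear rank at most $\operatorname{Tr}C$. Its columns are within $\delta$ of the span of the eigenvectors of $C$ with eigenvalue greater than $\delta^2$, and this span has dimension at most $\operatorname{Tr}C/\delta^2$.

Start with all columns, remove $G$, and repeat until at most $\beta n$ columns remain. By (9) and (13), the sum of $\eta^{-2}$ over the blocks is at most $N_0$. This bounds the number of blocks by $N_0$ and $\sum_i\varrho(X_i)^2$ by $4K^2N_0$. ∎
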